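\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Phase Retrieval with Optimal Data Movement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $O(n)$ Gaussian measurements, gradient methods for phase retrieval read their data about $\log(1/\epsilon)$ times to reach accuracy $\epsilon$. We determine how much reading is necessary when the data does not fit in memory and is fetched in pages, at a precision chosen by the algorithm. Let $N=n^2\log(1/\epsilon)$ be the size of the data in bits and $S$ the size of the memory. For $2^{-n}\le\epsilon\le 1/n$ and pages of $\Theta(n)$ measurements, the optimal number of bits read is $\Theta(N\log\min\{N/S,\log(1/\epsilon)\})$. With memory for only a few vectors, the equivalent of $\Theta(\log\log(1/\epsilon))$ passes is necessary and sufficient, even with very small pages. An unlimited supply of fresh measurements that cannot be reread is exponentially worse. Our algorithm is stable under noise, and it also lowers the arithmetic cost of inverse-polynomial accuracy from $O(n^2\log n)$ to $O(n^2\log\log n)$.
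\end{abstract}

\section{Introduction}

Suppose that an unknown vector $x$ in $\mathbb{R}^n$ or $\mathbb{C}^n$ is observed through
\begin{equation}\label{eq:model}
y_i=|a_i^*x|^2+\eta_i,\qquad 1\le i\le m,
\end{equation}
where the $a_i$ are independent $\mathcal N(0,I)$ or $\mathcal{CN}(0,I)$ vectors and $\eta$ is noise. The task is to find $x$, up to a global phase, with error at most $\epsilon=2^{-L}$.

Wirtinger Flow \cite{CLS} and its truncated version TWF \cite{CC} do this by gradient steps, and TWF needs only $m=O(n)$. Kolte and \"Ozg\"ur \cite{KO} pointed out that for large problems the data does not fit in memory, so that what matters is how often it has to be fetched. Their incremental method ITWF makes far fewer passes than TWF in experiments. Its guarantee, however, has the same order: $O(L)$ passes and $O(n^2L)$ operations after initialization. This leaves a basic question. How much data must be moved to solve phase retrieval with a given amount of memory?

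We answer this question up to a constant factor. Stored to $O(L)$ digits, the data takes order $N=n^2L$ bits, and the methods above read all of them $L$ times. Most of this traffic is avoidable, because the $b$th digit of the data is needed only once every $b$ iterations. An algorithm built on this fact reads $O(N\log L)$ bits, and fewer if memory can hold the leading digits. Our main theorem shows that this schedule cannot be improved. Every algorithm has to look beyond the $b$th digit in order $L/b$ passes, for a whole range of $b$ at once, and these costs add up. The theorem allows unlimited computation, adaptive and repeated access, any number of measurements, and memory up to a constant fraction of $N$.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
 & Measurements & Operations & Bits read, in units of $N$\\
\hline
TWF \cite{CC}, ITWF \cite{KO} & $O(n)$ & $O(n^2L)$ & $O(L)$\\
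Theorem \ref{thm:1} & $O(n)$ & $O\big(n^2L\frac{\log\log n}{\log n}\big)$ & $O(\log L)$\\
Any algorithm (Theorem \ref{thm:2}) & any & any & $\Omega(\log L)$\\
No rereading (Theorem \ref{thm:3}) & any & any & $\Omega(L)$\\
\hline
\end{tabular}
\caption{Costs for $L=\log(1/\epsilon)\ge\log n$. The last column is for $\Theta(nL)$ bits of memory and pages of at least $\sqrt L$ measurements. Operations are counted with the data in memory.}
\end{table}

\subsection{Related Work}

Amplitude flows \cite{WGE,ZZLC} and the Kaczmarz method \cite{TV} have the same order of cost as TWF. Our update is of the amplitude type. The doubling schedule of precisions is borrowed from on-line multiplication \cite{FS,vdH} and from cascaded iterative refinement for linear systems \cite{Kie}. Ghadiri et al.\ \cite{Gha} save communication by dropping digits of the iterates, and \cite{MLW} describes a storage layout that can be read at any precision. For the operation count we use the mailman algorithm \cite{LZ}.

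The closest lower bounds are for linear regression from fresh samples, each seen once. Sharan, Sidford and Valiant \cite{SSV} introduced this problem. Recent work of OpenAI \cite{OA1,OA3} shows that $\Omega(n\log(1/\epsilon))$ such samples are needed with $O(n^2)$ bits of memory. Our Lemma \ref{lem:proj} is a variant of the projection estimates in these papers, and our potential is a pointwise form of one in \cite{OA3}. Those arguments use that new sensing vectors are independent of the past, which fails once data is reread. Theorems \ref{thm:1} and \ref{thm:3} show that rereading changes the answer. The main new step in our proof is a comparison that handles any number of rereadings. Lower bounds for a constant number of passes are known for parity learning \cite{LTWY}.

\section{Main Idea}

Throughout, $1\le\|x\|\le2$, $L$ is an integer with $2\le L\le n$, and logarithms are to base two. We write $\dist(z,x)=\min_{|\omega|=1}\|z-\omega x\|$. The matrix with rows $a_i^*$ is $A$. By $[\,\cdot\,]_b$ we denote truncation toward zero after $b$ binary places, applied to the real and imaginary part of every entry.

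\subsection{Reading the Data}

The pairs $(a_i,y_i)$ are stored in \emph{pages} of $k$ consecutive measurements, with $1\le k\le n/16$. An algorithm has a state of $S$ bits, together with a free step counter and a free random seed. At each step it uses these either to stop with an output, or to choose a page and a precision $b\in\{1,2,4,\dots\}$. In the second case it receives $[a_i]_b$ and $[y_i]_b$ for every measurement in the page, and computes its next state in any way it likes. Such a read has \emph{cost} $knb$. Up to a constant factor, this is the number of bits moved.

We call this the \emph{digit format}. In a \emph{general format}, a read at precision $b$ returns instead a fixed Borel function of the page with values in $\{0,1\}^{knb}$. Floating point, vector quantization and quantized sketches are examples.

\subsection{Lazy Truncated Flow}

Fix a small constant $\theta$, and for a vector $u$ of length $m$ let
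\[
\psi_i(u)=\big(u_i-\sqrt{y_i}\,\sgn u_i\big)\,\mathbf 1_{\{y_i\ge\theta^2\}},
\]
where $\sgn u_i=u_i/|u_i|$ and $\sgn0=0$. The step $z\mapsto z-\frac1mA^*\psi(Az)$ uses the data twice. The outer product needs only a few digits of $A$, because $\psi(Az)$ is as small as the current error. The inner product $Az$ needs all of them. But the contribution of the low-order digits changes very little from one step to the next, so an old value of it can be used.

Let $T$ be the least integer with $(3/4)^T\le\epsilon$, so that $L\le T\le3L$. Let $p=\lceil\log T\rceil$, and let the constant $b_0$ be a large power of two. For $0\le j\le p$ define
\[
b_j=2^jb_0,\qquad A_j=[A]_{b_j},\qquad D_j=A_j-A_{j-1},
\]
with $A_{-1}=0$. Finally put $\delta_t=\theta^3(3/4)^t$ and $\tau(y)=\min\{\max\{y,0\},1\}$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Lazy Truncated Flow}

\noindent Read $[y]_{b_p}$ into memory and use it in place of $y$.

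\noindent\textbf{Stage I.} Apply $O(\log n)$ power iterations to $Y=\frac1mA_0^*\operatorname{diag}(\tau(y_i))A_0$, from a Gaussian start. Let $z^{(0)}$ be the result, scaled to norm $(\frac1m\sum_iy_i)^{1/2}$.

\noindent\textbf{Stage II.} Set $u^{(0)}=A_pz^{(0)}$. For $t=0,\dots,T-1$,
\begin{align}
u^{(t)}&=u^{(t-1)}+\sum_{j:\ 2^j\mid t}D_j\big(z^{(t)}-z^{(t-2^j)}\big)\qquad(\text{if }t\ge1),\label{eq:u}\\
z^{(t+1)}&=z^{(t)}-\operatorname{round}_t\Big(\tfrac1mA_0^*\psi(u^{(t)})\Big).\nonumber
\end{align}
\hrule\medskip

Here $\operatorname{round}_t$ rounds to the grid whose spacing is the largest power of two not exceeding $\theta\delta_t/\sqrt n$. Stage I is computed with $O(\log n)$ digits and Stage II with $O(L+\log n)$ digits.

\section{Main Results and Discussion}

In all statements, $C,C_0,c,c_0$ are positive universal constants unless said otherwise, and $n\ge C$. Define
\[
K_k=\frac{knL}{S+kn},\qquad K=K_n=\frac{N}{S+n^2}.
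\]
Within a factor of two, $K$ equals $\min\{N/S,L\}$.

\begin{theorem}\label{thm:1}
Fix $x$, let $m=C_0n$, and suppose that $\|\eta\|\le c_0\epsilon\sqrt m$. With probability at least $1-n^{-9}$, Algorithm 1 satisfies $\dist(z^{(T)},x)\le\epsilon$, and the following hold.

(a) For every $S\ge Cn(L+\log n)$, it can be run with $S$ bits of memory at cost
\[
O\big(N\log(2+K)+n^2\log n\big).
\]
The second term can be dropped if $S\ge Cn^2$.

(b) With the data in memory, it can be run in $O\big(n^2(1+L/\log n)\log\log n\big)$ operations.
\end{theorem}

Operations are those of a real RAM: arithmetic, square roots and comparisons, together with integer parts and table indices of $O(\log n)$ bits. For $\epsilon=n^{-O(1)}$, part (b) is within a factor $\log\log n$ of the cost of computing $Az$ once.

The lower bounds hold already for $\eta=0$. Say that an algorithm \emph{succeeds} if its output $z$ has $\dist(z,x)\le\epsilon$. Probabilities and expectations refer to $x$ uniform on the cube $n^{-1/2}[1,2)^n$. The bounds therefore also apply to algorithms with a guarantee for every $x$.

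\begin{theorem}\label{thm:2}
Let $K_k\ge C$. In the digit format, for any number $m$ of measurements, every algorithm that succeeds with probability at least $2/3$ has expected cost at least
\[
cN\log K_k .
\]
The same holds in every general format when $m\le\alpha n$, with $c$ and $C$ depending on $\alpha$.
\end{theorem}

Let $\epsilon\le1/n$. For $k=\lfloor n/16\rfloor$ we have $K_k\ge K/32$. The two theorems then give the optimal cost over the whole range $CnL\le S\le N/C$:
\[
\boxed{\ \Theta\Big(N\log\min\Big\{\frac NS,\ \log\frac1\epsilon\Big\}\Big).\ }
\]
Thus enlarging the memory from a few vectors to $n^2$ bits gains only a constant factor. Beyond that point, the number of full passes' worth of data is the logarithm of the ratio of data size to memory size.

Large pages are not needed when the memory is small. If $S=\Theta(nL)$ and $k\ge L^\gamma$ for a fixed $\gamma\in(0,1)$, then $K_k\ge cL^\gamma$ and the optimum is $\Theta(N\log\log(1/\epsilon))$. This covers incremental methods that visit fixed mini-batches of $L^\gamma$ measurements in any adaptive order.

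The analysis in \cite{KO} is guided by an idealized setting in which every step sees a new measurement. For data movement, that setting is much worse than a finite data set.

\begin{theorem}\label{thm:3}
Let $K\ge C$, and suppose that every read returns a new independent page in the digit format. Every algorithm that succeeds with probability at least $2/3$ has expected cost at least $cNK$.
\end{theorem}

\subsection{Intuition}

In Algorithm 1, the digits near position $b$ have relative size $2^{-\Theta(b)}$. They are applied to an iterate that is at most $b/b_0$ steps old, whose error exceeds the current one by a factor of about $(4/3)^{b/b_0}$. For large $b_0$ the product of these two numbers is small, so convergence is unaffected. Each of the $\log L$ groups of digits accounts for $O(N)$ bits of reading.

For the converse, give the first $b$ digits of the data away. They act as a preconditioner, with which a pass can gain about $b$ digits of $x$. We prove that no pass can gain more than $O(b)$. The difficulty is that a page read earlier is correlated with the state. However, given the whole history of the computation, the posterior of $x$ is still a product of one factor per page. We delete the factors of the pages about to be read, which cannot increase our measure of progress by much. We then restore them, with everything these pages have ever contributed, as though they were being seen for the first time. Each such round gains $O(b)$ digits. So order $nL/b$ measurements must be read at precision above $b$, and summing over $b$ gives the logarithm.

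\section{Remarks and Future Directions}

Theorem \ref{thm:2} has two limitations. It needs a page at full precision to be larger than the memory, so it says nothing about random access to single measurements. It also allows one stored encoding per precision, and does not cover reading an arbitrary subset of digit positions. We do not know whether the same bound holds without these restrictions.

Our constants are not optimized, and we report no experiments. It would be interesting to know whether the factor $\log\log n$ in Theorem \ref{thm:1}(b) can be removed.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:1}}

We choose $\theta$ small, then $c_0=\theta^{16}/2$, and then $b_0$ and $C_0$ large. In the error estimates, $C$ does not depend on these choices. Assume the conclusions of Lemma \ref{lem:events} below, both for $\theta$ and for $\theta^8$. For large $b_0$ they give $\|A-A_0\|\le\theta^8\sqrt m$.

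Truncating $y$ changes each entry by at most $2^{-b_0L}\le c_0\epsilon$. We absorb this change into the noise, so that now $\|\eta\|\le\theta^{16}\epsilon\sqrt m$. In particular, $\|\eta\|\le\theta^2\delta_t\sqrt m$ for all $t<T$.

\paragraph{Accuracy.} We show by induction that $\dist(z^{(t)},x)\le\delta_t$ and that $\|z^{(l+1)}-z^{(l)}\|\le2\delta_l$ for $l<t$. Lemma \ref{lem:init}, used with $\theta^8$, gives $\dist(z^{(0)},x)\le C\theta^4\le\delta_0$.

Suppose the claim holds at some $t<T$, and let $t_j=2^j\lfloor t/2^j\rfloor$. By \eqref{eq:u}, $u^{(t)}=\sum_{j=0}^pD_jz^{(t_j)}$. We have $t_0=t$, and for $j\ge1$,
\[
\|z^{(t)}-z^{(t_j)}\|\le8\delta_{t_j}\le8(4/3)^{2^j}\delta_t,\qquad\|D_j\|\le C2^{-b_j/4}\sqrt m .
\]
Adding the contribution of $A-A_p$, we find for large $b_0$ that
\[
\frac{\|u^{(t)}-Az^{(t)}\|}{\sqrt m}\le C2^{-b_0T/2}+C\delta_t\sum_{j\ge1}\Big(\tfrac43\,2^{-b_0/4}\Big)^{2^j}\le\theta\delta_t .
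\]
Rounding and finite-precision arithmetic change the step by at most $2\theta\delta_t$. Proposition \ref{prop:step} now completes the induction.

\paragraph{Part (a).} Let $2^j$ be the largest power of two dividing $t\ge1$. Row $i$ of $A_j$ suffices to compute $u_i^{(t)}$ and the $i$th term of $A_0^*\psi(u^{(t)})$. So iteration $t$ is one pass at precision $b_j$. There are at most $T/2^j$ such iterations, of total cost $O(N)$ for each $j$. Reading $y$ and iteration $0$ cost $O(N)$, and Stage I costs $O(n^2\log n)$.

Each step $z^{(t+1)}-z^{(t)}$ is the grid spacing times an integer vector of norm at most $4\sqrt n/\theta$, so it can be stored in $O(n)$ bits. All the steps, together with $z^{(0)}$, $y$, the current $u$ and one accumulator, take $O(n(L+\log n))$ bits. This proves (a) when $S<Cn^2$, since then $K\ge cL$.

If $S\ge Cn^2$, let $j^*\le p$ be the largest index for which $A_{j^*}$ fits in $S/2$ bits, and store this matrix during the first pass. As $A_j$ takes $O(n^2b_j)$ bits, $2^{p-j^*}=O(1+K)$. Stage I and all iterations with $j\le j^*$ now need no reading. The cost is $O(N(1+p-j^*))=O(N\log(2+K))$.

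\paragraph{Part (b).} Suppose the entries of an $m\times n$ matrix lie in a known set of $2^\ell\le n$ values. After $O(n^2)$ preprocessing, a product with it takes $O(n^2\ell/\log n)$ operations \cite{LZ}. Indeed, cut the matrix into strips of $\lfloor(\log n)/\ell\rfloor$ columns. A strip has at most $n$ possible rows. Their inner products with a given vector can be tabulated in $O(n)$ operations, by extending one coordinate at a time. Each row then needs one lookup per strip. The adjoint is treated in the same way.

With probability $1-n^{-10}$, all entries of $A$ have modulus at most $\log n$, and then $A_0$ has $\ell=O(\log\log n)$. The $O(L+\log n)$ products with $A_0$ and $A_0^*$ fit within the claimed bound.

For $j\ge1$, the matrix $D_j$ has $\ell\le2b_j$ and is used $O(T/2^j)$ times. Each of the $O(\log\log n)$ levels with $2b_j\le\log n$ therefore takes $O(n^2+n^2L/\log n)$ operations, preprocessing included. At the other levels we multiply directly, and the geometric sum is $O(n^2L/\log n)$. Extracting their digits, $\log n$ at a time, has the same cost. \qed

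\begin{proposition}\label{prop:step}
Let $\theta$ be small, and assume the conclusions of Lemma \ref{lem:events} and $\|A-A_0\|\le\theta\sqrt m$. Suppose that $0<\delta\le\theta^3$ and
\[
\dist(z,x)\le\delta,\qquad\|u-Az\|\le\theta\delta\sqrt m,\qquad\|\eta\|\le\theta^2\delta\sqrt m .
\]
Then every $z^+$ within $2\theta\delta$ of $z-\frac1mA_0^*\psi(u)$ satisfies $\dist(z^+,x)\le\frac34\delta$ and $\|z^+-z\|\le2\delta$.
\end{proposition}

\begin{proof}
The conclusions of Lemma \ref{lem:events} are unaffected by a change in the phase of $x$. So we may assume that $h=z-x$ has $\|h\|\le\delta$ and that $x^*h$ is real. Use the notation $\xi,P$ of that lemma, and let $v=u-\xi$. Then $\|v-Ah\|\le\theta\delta\sqrt m$ and $\|v\|\le3\delta\sqrt m$.

Define $\psi^\circ$ like $\psi(u)$, with the same indicator but with $|\xi_i|$ in place of $\sqrt{y_i}$. Then $|\psi_i(u)-\psi_i^\circ|\le|\eta_i|/\theta$ and $|\psi^\circ_i|\le|v_i|$. Let $I$ be the set of indices with $|\xi_i|\le2\theta$, $|\eta_i|>\theta^2$ or $|v_i|>\theta^2$. Its size is at most
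\[
4\theta m+\theta^{-4}(\|\eta\|^2+\|v\|^2)\le5\theta m .
\]
For $i\notin I$ the indicator equals one, and $\zeta=v_i/\xi_i$ has $|\zeta|\le\theta/2$. Hence
\[
\psi_i^\circ=\xi_i\big(1+\zeta-\sgn(1+\zeta)\big)=\xi_i\big(\re\zeta+O(|\zeta|^2)\big)=(Pv)_i+O(\theta|v_i|).
\]
For $i\in I$ we have $|\psi_i^\circ-(Pv)_i|\le2|v_i|$, and $\|v_I\|\le\|A_I\|\delta+\theta\delta\sqrt m\le C\theta^{1/4}\delta\sqrt m$.

Together these give $\|\psi(u)-PAh\|\le C\theta^{1/4}\delta\sqrt m$. Therefore
\[
\|z^+-x\|\le\big\|h-\tfrac1mA^*PAh\big\|+C\theta^{1/4}\delta\le\big(\tfrac12+C\theta^{1/4}\big)\delta\le\tfrac34\delta .
\]
The triangle inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:events}
Let $\xi=Ax$, $s_i=\sgn\xi_i$ and $(Pv)_i=s_i\re(\bar s_iv_i)$. Let $0<\theta<1/100$, and let $m/n$ be large enough in terms of $\theta$. Except with probability exponentially small in $n$:
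\begin{enumerate}
\item[(i)] $\|A\|\le2\sqrt m$, and $\|A-[A]_b\|\le C2^{-b/2}\sqrt m$ for all integers $b\ge1$;
\item[(ii)] $\|A_I\|\le C\theta^{1/4}\sqrt m$ for every set $I$ of at most $5\theta m$ rows;
\item[(iii)] at most $4\theta m$ indices have $|\xi_i|\le2\theta$;
\item[(iv)] $\|h-\frac1mA^*PAh\|\le(\frac12+\theta)\|h\|$ whenever $x^*h$ is real;
\item[(v)] $\frac1m\sum_i\tau(|\xi_i|^2)a_ia_i^*$ and $\frac1m\|\xi\|^2$ are within $\theta$ of their means.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following fact \cite[Theorem 5.39 and Remark 5.40]{Ver}. Take $m\ge C\theta^{-2}n$ i.i.d.\ vectors in dimension at most $2n$, with bounded sub-Gaussian norm. Their sample second-moment matrix is within $\theta$ of its mean in operator norm, with probability $1-2e^{-c\theta^2m}$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$.

This gives (v) and the bound on $\|A\|$. It also gives the rest of (i) for $b\le\log n$, since $2^b(A-[A]_b)$ has independent, symmetric, bounded entries. For $b>\log n$ the Frobenius norm suffices.

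For fixed $I$, we have $\|A_I\|\le2(\sqrt{|I|}+\sqrt n+t)$ with probability $1-4e^{-t^2/2}$ \cite[Corollary 5.35]{Ver}. A union bound with $t=C\sqrt{\theta\log(1/\theta)m}$ gives (ii). Hoeffding's inequality gives (iii), because $\Prb(|\xi_i|\le2\theta)\le2\theta$.

Finally, the real-linear map $\frac1mA^*PA$ is the sample second-moment matrix of the sub-Gaussian vectors $s_ia_i$. In the real case its mean is the identity. In the complex case $(Pv)_i=(v_i+s_i^2\bar v_i)/2$. Taking $\hat x=x/\|x\|$ as the first basis vector, the mean maps $h$ to $\frac12h+\frac12\hat x\,\overline{\hat x^*h}$. If $x^*h$ is real, this differs from $h$ by half of the component of $h$ orthogonal to $x$. This proves (iv).
\end{proof}

\begin{lemma}\label{lem:init}
Let $\theta$ be small. Assume the conclusions of Lemma \ref{lem:events}, $\|A-A_0\|\le\theta\sqrt m$ and $\|\eta\|\le\theta^2\sqrt m$. Then $\dist(z^{(0)},x)\le C\sqrt\theta$ with probability at least $1-n^{-10}$ over the starting vector.
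\end{lemma}

\begin{proof}
The mean of the matrix in (v) is $M=\beta I+\gamma\hat x\hat x^*$, where $\beta\ge0$, $\beta+\gamma\le1$, and
\[
\gamma=\operatorname{Cov}\big(\tau(\|x\|^2|g|^2),|g|^2\big)
\]
for a standard Gaussian scalar $g$. This covariance is positive and continuous in $\|x\|\in[1,2]$, so $\gamma\ge c$.

At most $\theta^2m$ indices have $|\eta_i|>\theta$. Since $\tau$ is bounded and $1$-Lipschitz, (i), (ii) and (v) give $\|Y-M\|\le C\sqrt\theta$. So the positive semidefinite matrix $Y$ has spectral gap at least $\gamma/2$, and its top eigenvector is within $C\sqrt\theta$ of $\hat x$ up to phase.

With probability $1-n^{-10}$, the start has norm at most $2\sqrt n$ and a component of size at least $n^{-11}$ along this eigenvector. Then $O(\log n)$ iterations find the eigenvector to within $\theta$. The unnormalized result has norm $n^{-O(1)}$ or more, and rounding errors grow by at most $n^{O(1)}$, so $O(\log n)$ digits are enough. The scale is accurate because $|\frac1m\sum_i y_i-\|x\|^2|\le2\theta$.
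\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

We reduce the theorem to a statement about communication. Let $w=\sqrt n\,x$, which is uniform on $\Omega=[1,2)^n$. Several players hold disjoint sets of independent rows $g_i\sim\mathcal N(0,I/n)$, together with the exact numbers $g_i^Tw$. A real measurement can be computed from one such row and a complex measurement from two.

In a \emph{protocol}, the players write messages on a common board. The board determines the next writer and the length of the message. The message is a Borel function of the board and the writer's data. There is an \emph{opening}, followed by $T$ \emph{rounds}, and the board determines where each of these ends. Let $\Pi_0$ be the board after the opening and $\Pi_t$ the board after round $t$. The players who write during a round form its \emph{group}.

\begin{proposition}\label{prop:comm}
Let $B\ge n^2$, and suppose that a protocol always satisfies the following.
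\begin{enumerate}
\item[(P1)] The group of each round holds at most $n/8$ rows. By the end of that round its members have together written at most $B$ bits, the opening included.
\item[(P2)] The group of round $t$ lies in a fixed family $\mathcal W_t$ of at most $2^{B/n}$ sets.
\item[(P3)] $T\le n^2$, and the final board has at most $n^6$ bits.
\end{enumerate}
If $nL\ge C\big(I(w;\Pi_0)+(T+1)B/n\big)$, then every function $z$ of $\Pi_T$ satisfies $\Prb(\dist(z,x)\le\epsilon)\le1/4$.
\end{proposition}

Here $I(\cdot\,;\cdot)$ is mutual information. We first deduce the theorem.

Let $\kappa=\lfloor n/(16k)\rfloor$, so that $n/32\le\kappa k\le n/16$. Let $c_1$ be a small constant, and fix a power of two $b$ with
\begin{equation}\label{eq:range}
L/\sqrt{K_k}\le b\le c_1L .
\end{equation}
Since $K_k\le L$, we have $b\ge\sqrt L$. Let $X_b$ be the number of reads at precision greater than $b$, and let $T_b=\lfloor c_1L/b\rfloor$. We may assume that the expected cost is at most $n^2L^2/384$, since otherwise there is nothing to prove. We claim that
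\begin{equation}\label{eq:many}
\Prb(X_b>\kappa T_b)\ge1/4 .
\end{equation}

\paragraph{Digit format.} The pages are i.i.d.\ given $x$, so we may number them in order of first access. By Markov's inequality, more than $J=\kappa L^2$ pages are touched with probability at most $1/12$. Fix the seed, and give each of the first $J$ pages to a separate player.

In the opening, each player writes its page at precision $b$. If all its measurements satisfy $\|a_i\|^2\le4n$, and hence $y_i\le16n$, this takes $Cknb$ bits. If either inequality fails, the player writes a default string of that length. The probability that some player does so is at most $n^3e^{-cn}\le1/12$.

The players now simulate the algorithm. A read at precision at most $b$ can be carried out by everyone from the board. For any other read, the owner of the page writes the new state. A round consists of $\kappa$ such messages, and there are $T_b$ rounds. Dummy messages fill the remaining rounds if the algorithm makes no further such read or asks for page $J+1$.

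The messages after the opening have total length
\[
T_b\kappa S\le\frac Lb\cdot\frac nk\cdot\frac{knL}{K_k}\le n^2b,
\]
by \eqref{eq:range}. So (P1) holds with $B=Cn^2b$. There are at most $(eJ/\kappa)^\kappa\le(eL^2)^n\le2^{Cnb}$ possible groups, which gives (P2). Condition (P3) follows from $L\le n$. By Lemma \ref{lem:open}, $I(w;\Pi_0)\le Cnb$. Thus
\[
I(w;\Pi_0)+(T_b+1)B/n\le Cc_1nL,
\]
and Proposition \ref{prop:comm} applies if $c_1$ is small. Averaging over the seed gives
\[
\tfrac23\le\Prb(X_b>\kappa T_b)+\tfrac1{12}+\tfrac1{12}+\tfrac14,
\]
which is \eqref{eq:many}.

\paragraph{General format.} Now each of the at most $\alpha n$ pages has a player, and the opening is empty. In $O(\alpha)$ preliminary rounds, each player writes all its encodings of precision at most $b$. These take fewer than $2knb$ bits per page. The simulation then proceeds as before. There are at most $2^{\alpha n}$ groups, so (P1)--(P3) hold with $B=(2+\alpha)n^2b$. Proposition \ref{prop:comm} gives \eqref{eq:many} if $c_1$ is small in terms of $\alpha$.

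\paragraph{Summing over $b$.} The powers of two below $b'$ add up to less than $b'$. So the cost is at least $kn\sum_bbX_b$. By \eqref{eq:many}, each $b$ in the range \eqref{eq:range} contributes at least $knb\kappa T_b/4\ge cN$ to its expectation. The range contains at least $\log(c_1\sqrt{K_k})-1\ge\frac14\log K_k$ powers of two when $K_k\ge C$. This proves Theorem \ref{thm:2}. \qed

\begin{proof}[Proof of Proposition \ref{prop:comm}]
A board $\pi$ appears exactly when the data of every player $j$ lies in a set $R_{j,\pi}$, consisting of the inputs consistent with the messages of $j$ in $\pi$. The players' data are independent given $w$. So the probability of $\pi$ given $w$ factors as
\[
p_\pi(w)=\prod_jg_{j,\pi}(w),\qquad g_{j,\pi}(w)=\Prb(\text{data of }j\in R_{j,\pi}\mid w).
\]
For a set $W$ of players, let $f_{W,\pi}=\prod_{j\notin W}g_{j,\pi}$.

Let $Q_s(w)$ be the dyadic subcube of $\Omega$ of side $2^{-s}$ that contains $w$. For $f:\Omega\to[0,1]$, write $f(Q)=\int_Qf$ and define
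\[
Mf(w)=\max_{s\ge0}\,2^{sn/2}f(Q_s(w)),\qquad\Phi_f(w)=\log\frac{f(w)}{Mf(w)} .
\]
Our measure of progress is the random variable $\Phi_t=\Phi_{p_{\Pi_t}}(w)$.

By (P3), $p_{\Pi_T}(\Omega)\ge2^{-2n^6}$ except with probability $2^{-n^6}$. Also $p_{\Pi_T}(w)>0$ almost surely. We discard the exceptional event once and for all. The functions $p_{\Pi_t}$ and $f_{W,\Pi_t}$ all dominate $p_{\Pi_T}$. Since $2^{sn/2}f(Q_s)\le2^{-sn/2}$, for these functions the maximum in $Mf$ is attained only at levels $s\le s^*=4n^5$. Put $\lambda=2^{B/n}\ge2^n$.

\paragraph{Step 1: no function beats the posterior.} Let $f$ be any function from $\Omega$ to $[0,1]$ that is determined by $\Pi_t$, and write $p=p_{\Pi_t}$. Given $\Pi_t$ and $Q=Q_s(w)$, the point $w$ has density $p/p(Q)$ on $Q$. Hence, for fixed $s$,
\[
\E\left[\frac{f(w)/f(Q_s(w))}{p(w)/p(Q_s(w))}\right]\le1,
\]
with $0/0=0$. By Markov's inequality, this ratio is at most $\lambda^2$ for all $s\le s^*$, except with probability $(s^*+1)\lambda^{-2}$. Using the level that attains $Mp(w)$, we then get
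\begin{equation}\label{eq:gibbs}
\Phi_f(w)\le\Phi_t+2\log\lambda .
\end{equation}

\paragraph{Step 2: restoring one group.} Fix $t\ge1$ and $W\in\mathcal W_t$. In this step, $\pi$ ranges over the possible boards after round $t$ for which the group of that round is $W$. Write
\[
f_\pi=f_{W,\pi},\qquad g_\pi=\prod_{j\in W}g_{j,\pi},\qquad R_\pi=\prod_{j\in W}R_{j,\pi},
\]
so that $p_\pi=f_\pi g_\pi$. Let $G$ be the matrix of rows held by $W$.

For a dyadic cube $Q$ with side $r$ and center $z_Q$, let $\rho_Q$ be the law of $(G,Gw')$, where $w'\sim\mathcal N(z_Q,r^2I)$ is independent of $G$. Set
\[
h_{\pi,Q}=\rho_Q(R_\pi)+2^{-B}.
\]
Consider running the protocol with the data of $W$ drawn from $\rho_Q$, and all other data generated independently from a fixed $w$. The board $\pi$ then has probability $f_\pi(w)\rho_Q(R_\pi)$. If instead the members of $W$ write uniformly random bits, then by (P1) it has probability at least $f_\pi(w)2^{-B}$. Therefore $\sum_\pi f_\pi(w)h_{\pi,Q}\le2$. Integrating over $w\in Q$ and summing over the cubes of any one level $s$ gives
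\begin{equation}\label{eq:mass}
\sum_\pi\ \sum_{Q\text{ of level }s}f_\pi(Q)\,h_{\pi,Q}\le2 .
\end{equation}

We use \eqref{eq:mass} twice. First, $p_\pi(Q)=\Prb(\Pi_t=\pi,\ w\in Q)$. So for each $s$, the probability that the group is $W$ and that
\begin{equation}\label{eq:low}
p_\pi(Q)\ge\lambda^{-2}f_\pi(Q)\,h_{\pi,Q}
\end{equation}
fails at $\pi=\Pi_t$, $Q=Q_s(w)$ is at most $2\lambda^{-2}$.

Second, let $Q^*_\pi(w)$ be the largest cube that attains $Mf_\pi(w)$. Let $q=\lfloor n/8\rfloor$ and $H=C^n2^{B/q}$, with $C$ from Lemma \ref{lem:proj}. We show that usually
\begin{equation}\label{eq:high}
g_\pi(w)\le\lambda^2H^2\,h_{\pi,Q^*_\pi(w)} .
\end{equation}
Fix $\pi$ and a cube $Q$ of side $r$ with $f_\pi(Q)>0$, and write $h=h_{\pi,Q}$. Let $E$ be the set of $w$ with $Q^*_\pi(w)=Q$ at which \eqref{eq:high} fails. Let $\sigma$ be the measure with density $f_\pi\mathbf 1_E/f_\pi(Q)$. If a dyadic cube $Q'\subseteq Q$ of side $r'$ meets $E$, then the maximizing property of $Q$ gives
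\[
\sigma(Q')\le f_\pi(Q')/f_\pi(Q)\le(r'/r)^{n/2}.
\]
So Lemma \ref{lem:proj} applies. Since $h\ge\rho_Q(R_\pi)$ and $h\ge2^{-B}$, it shows that $X=\int g_\pi\,d\sigma$ satisfies $X\le Hh\,\sigma(Q)^{1/2}$. By the definition of $E$, we also have $\sigma(Q)\le X/(\lambda^2H^2h)$. Hence $X\le\lambda^{-2}h$, and
\[
\Prb(\Pi_t=\pi,\ w\in E)=f_\pi(Q)X\le\lambda^{-2}f_\pi(Q)\,h_{\pi,Q}.
\]
By \eqref{eq:mass}, these probabilities add up to at most $2\lambda^{-2}$ at each level.

Suppose that \eqref{eq:low} and \eqref{eq:high} both hold at $\pi=\Pi_t$ and $Q=Q^*_\pi(w)$, a cube of level $s$. Then $h_{\pi,Q}$ cancels:
\begin{equation}\label{eq:restore}
\Phi_t\le\log\frac{f_\pi(w)g_\pi(w)}{2^{sn/2}p_\pi(Q)}\le\Phi_{f_\pi}(w)+4\log\lambda+2\log H .
\end{equation}

\paragraph{Step 3: one round.} If $W$ is the group of round $t$, nobody else writes in that round, so $f_{W,\Pi_t}=f_{W,\Pi_{t-1}}$. Apply \eqref{eq:gibbs} at time $t-1$ to $f_{W,\Pi_{t-1}}$, and then apply \eqref{eq:restore}. This gives
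\[
\Phi_t\le\Phi_{t-1}+6\log\lambda+2\log H\le\Phi_{t-1}+CB/n .
\]
By a union bound over $W\in\mathcal W_t$ and $s\le s^*$, the probability of failure is at most $5(s^*+1)/\lambda$. Summed over $T\le n^2$ rounds, this is $o(1)$.

\paragraph{Step 4: the two ends.} Taking $s=0$ gives $\Phi_0\le\log(p_{\Pi_0}(w)/p_{\Pi_0}(\Omega))$. The right side has mean $I(w;\Pi_0)$. Its negative part has mean at most $1$, because $t\log(1/t)\le1$. So $\Phi_0\le8(I(w;\Pi_0)+1)$ with probability at least $7/8$.

Let $f$ be the indicator of $U=\{v\in\Omega:\dist(z,v/\sqrt n)\le\epsilon\}$. Between vectors with positive entries, $\dist$ is the Euclidean distance. Thus $U$ has diameter at most $2\epsilon\sqrt n$, and its volume is $V\le(2\epsilon\sqrt{2\pi e})^n\le(16\epsilon)^n$. It follows that
\[
Mf\le\max_s2^{sn/2}\min\{2^{-sn},V\}\le\sqrt V .
\]
On the event of success $f(w)=1$, so $\Phi_f(w)\ge n(L-4)/2$.

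On the other hand, by \eqref{eq:gibbs} and Step 3, with probability $7/8-o(1)$ we have
\[
\Phi_f(w)\le8\big(I(w;\Pi_0)+1\big)+C(T+1)B/n .
\]
Under the hypothesis of the proposition, these two bounds are incompatible.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $G$ have $d\le n/8$ independent $\mathcal N(0,I/n)$ rows, and let $q=\lfloor n/8\rfloor$. Let $\sigma$ be a measure with bounded density on a dyadic cube $Q$ of side $r$. Suppose that $\sigma(Q')\le(r'/r)^{n/2}$ for every dyadic $Q'\subseteq Q$ of side $r'$. Then for every Borel set $R$,
\[
\int\Prb_G\big((G,Gw)\in R\big)\,d\sigma(w)\le C^n\,\sigma(Q)^{1/2}\rho_Q(R)^{1-1/q}.
\]
\end{lemma}

\begin{proof}
Let $V$ be an affine subspace of dimension $l\le q$, and let $\Delta(w,V)$ be the distance from $w$ to $V$. Let $t=2^{-i}$ with $i\ge0$, and consider the dyadic subcubes of side $tr$ that meet $\{\Delta\le tr\sqrt n\}$. They lie in the product of an $l$-dimensional ball of radius $r\sqrt n$ and an $(n-l)$-dimensional ball of radius $2tr\sqrt n$. In any dimension, a ball of radius $\sqrt n$ has volume at most $e^{\pi n}$, because $\int e^{-\pi\|v\|^2}dv=1$. So there are at most $C^nt^{-l}$ such subcubes, and
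\[
\sigma\{\Delta\le tr\sqrt n\}\le C^nt^{n/2-l}\le C^nt^{3n/8}.
\]
Since $2d\le n/4$, summing over $i$ gives $\int(r\sqrt n/\Delta)^{2d}d\sigma\le C^n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tube}
\int\big(\sqrt n/\Delta(w,V)\big)^d\,d\sigma(w)\le C^nr^{-d}\sigma(Q)^{1/2}.
\end{equation}

For $G$ of full rank, let $F_G$ be the density of the image of $\sigma$ under $w\mapsto Gw$. Let $\varphi_G$ be the density of $\mathcal N(Gz_Q,r^2GG^T)$. By H\"older's inequality under $\rho_Q$, the left side of the lemma is
\begin{equation}\label{eq:holder}
\E_G\int\mathbf 1_R(G,\xi)F_G(\xi)\,d\xi\le\rho_Q(R)^{1-1/q}\Big(\E_G\int F_G^q\,\varphi_G^{1-q}\,d\xi\Big)^{1/q}.
\end{equation}
If $\xi=Gw$ with $w\in Q$, the exponent in $\varphi_G(\xi)$ is at least $-\|w-z_Q\|^2/(2r^2)\ge-n/8$. Hadamard's inequality gives $\det(GG^T)^{1/2}\le e^{\|G\|_F^2/2}$. Hence $1/\varphi_G\le C^nr^de^{\|G\|_F^2/2}$ on the support of $F_G$.

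Weighting the law of $G$ by $e^{q\|G\|_F^2/2}$ gives $(1-q/n)^{-nd/2}\le e^{qd}$ times the law of a matrix $G'$ with $\mathcal N(0,1/(n-q))$ entries. Therefore
\begin{equation}\label{eq:tilt}
\E_G\int F_G^q\,\varphi_G^{1-q}\,d\xi\le C^{nq}r^{d(q-1)}\,\E_{G'}\int F_{G'}^q\,d\xi .
\end{equation}

To bound the last factor, convolve $F_{G'}$ with a centered Gaussian density $\phi$ and expand the power:
\[
\int(F_{G'}*\phi)^q\,d\xi=\int\chi\big(G'(w_2-w_1),\dots,G'(w_q-w_1)\big)\,d\sigma^{\otimes q}.
\]
Here $\chi(u_2,\dots,u_q)=\int\phi(\xi)\prod_{l\ge2}\phi(\xi-u_l)\,d\xi$ is a probability density. So the mean of the integrand over $G'$ is at most the maximum of the joint Gaussian density of its arguments. By Gram--Schmidt, this maximum is at most $\prod_{l=2}^q(\sqrt n/\Delta_l)^d$, where $\Delta_l$ is the distance from $w_l$ to the affine span of $w_1,\dots,w_{l-1}$.

Integrate over $w_q,\dots,w_2$ in turn using \eqref{eq:tube}, and then over $w_1$. Letting the variance of $\phi$ tend to zero, Fatou's lemma and $\sigma(Q)\le1$ give
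\[
\E_{G'}\int F_{G'}^q\,d\xi\le C^{nq}r^{-d(q-1)}\sigma(Q)^{q/2}.
\]
The powers of $r$ cancel in \eqref{eq:tilt}, and \eqref{eq:holder} gives the lemma.
\end{proof}

\begin{lemma}\label{lem:open}
Consider at most $nL^2$ noiseless measurements and an integer $b\ge1$. If $\Pi_0$ is a function of $A$ and $[y]_b$, then $I(w;\Pi_0)\le Cn(b+\log L)$.
\end{lemma}

\begin{proof}
Let $s=4b+\lceil16\log L\rceil$ and $r=2^{-s}$. Let $y_i'$ be the measurement obtained by replacing $w$ with the center of $Q_s(w)$. Put $Z_i=\lfloor2^by_i\rfloor-\lfloor2^by_i'\rfloor$. The vector $[y]_b$ is determined by $A$, $Q_s(w)$ and the $Z_i$. As $A$ is independent of $w$, writing $\mathsf H$ for entropy we have
\[
I(w;\Pi_0)\le\mathsf H([y]_b\mid A)\le ns+\sum_i\mathsf H(Z_i).
\]

We have $\E|y_i-y_i'|\le Cr$. Given $w$, the density of $y_i$ is decreasing on $(0,\infty)$, and $\Prb(y_i\le t)\le C\sqrt t$. So $y_i$ lies within $\sqrt r$ of $2^{-b}\mathbb Z$ with probability at most $Cr^{1/4}+C2^b\sqrt r$. If $Z_i\ne0$, then either this happens or $|y_i-y_i'|>\sqrt r$. Hence
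\[
\E|Z_i|\le2^b\,\E|y_i-y_i'|+\Prb(Z_i\ne0)\le C2^br^{1/4}\le CL^{-4}.
\]
An integer variable with $\E|Z|=\mu$ has entropy at most $\log(1+\mu)+\mu\log(1+1/\mu)+\min\{\mu,1\}\le C\sqrt\mu$, by comparison with the geometric law. Thus $\sum_i\mathsf H(Z_i)\le Cn$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}

Keep $\kappa$ and $J=\kappa L^2$ as above. For a small constant $c_1$, put $b=\lfloor c_1L\rfloor$ and $T=\lfloor c_1K\rfloor$. Since $L\ge K\ge C$, we may assume that $b,T\ge1$ and $\log L\le c_1L$. Call a read \emph{low} if its precision is at most $b$, and \emph{high} otherwise.

Suppose that the expected cost is less than $cNK$. Making $J$ low reads costs at least $n^2L^2/32\ge NK/32$, and making $\kappa T$ high reads costs at least $c_1^2NK/128$. So if $c$ is small, with probability at least $11/12$ there are at most $J$ low reads and at most $\kappa T$ high reads.

Because every read returns a new page, low and high reads can be served from two supplies that are independent given $x$. Fix the seed. The first $J$ pages of the low supply belong to players who write them at precision $b$ in the opening, as in the previous proof, and never write again. The high supply is divided among $T$ further players with $\kappa$ pages each.

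In round $t$, the $t$th of these players continues the simulation until its pages are used up, the algorithm stops, or the low supply runs out. It then writes the state and the step counter, which is enough for the next player to continue.

Each group is a single fixed player who writes only once. So (P1)--(P3) hold with $B=S+n^2=N/K$. By Lemma \ref{lem:open},
\[
I(w;\Pi_0)+(T+1)B/n\le Cn(b+\log L)+2c_1nL\le Cc_1nL .
\]
For small $c_1$, Proposition \ref{prop:comm} applies. After averaging over the seed, the algorithm succeeds with probability at most $\frac14+\frac1{12}+\frac1{12}<\frac23$. This contradiction proves Theorem \ref{thm:3}. \qed

\end{document}
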